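**SHARP BOUNDS OF HANSON–WRIGHT TYPE FOR QUADRATIC FORMS WITH MATRIX COEFFICIENTS OR BOUNDED KERNELS**

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent real random variables with mean zero and

$$P\{|X_i|\ge x\}\le 2e^{-x^2/2},\qquad x\ge0. \tag{1}$$

Random signs and standard normal variables are examples. Let $a_{ij}=a_{ji}$ be Hermitian $d\times d$ matrices, not all zero, and put

$$S=\sum_{i,j}a_{ij}(X_iX_j-EX_iX_j). \tag{2}$$

Write $\|\cdot\|$ for the operator norm, $A$ for the $nd\times nd$ block matrix $((a_{ij}))$, and $|A|$ for the $n\times n$ matrix $((\|a_{ij}\|))$. Set

$$\Lambda^2=\sum_{i,j}\|a_{ij}\|^2,\qquad \sigma^2=\Big\|\sum_{i,j}a_{ij}^2\Big\|. \tag{3}$$

Then $\|A\|\le\||A|\|\le\Lambda$ and $\sigma\le\Lambda$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

For $d=1$ and symmetric distributions, Hanson and Wright [9] proved that

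$$P\{\lambda_{\max}(S)\ge\varepsilon\}\le d\exp\big(-c\min\{\varepsilon/\||A|\|,\ \varepsilon^2/\Lambda^2\}\big). \tag{4}$$

They estimate moments term by term, so their argument, applied to $E\operatorname{tr}S^k$, gives (4) for every $d$. For $d=1$, Wright [15] removed the symmetry assumption, and $\||A|\|$ was later lowered to $\|A\|$ (see [4], [12]).

We show that this last improvement is impossible for matrix coefficients, and we determine, up to absolute constants, how much of it survives. The answer is the logarithmic mean of the two norms. For $0<b\le r$ define

$$L=L(r,b)=\frac{r-b}{\log r-\log b},\qquad L(b,b)=b.$$

**THEOREM 1.** *Let $0<b\le r$ and $d\ge(3r/b)^4$. For some $n$ there are real symmetric $d\times d$ matrices $a_{ij}=a_{ji}$, with $a_{ii}=0$, $\|A\|\le b$ and $\||A|\|\le\Lambda\le r$, such that for every choice of signs $x_i=\pm1$*

$$\lambda_{\max}\Big(\sum_{i,j}a_{ij}x_ix_j\Big)\ge\frac{L(r,b)\log d}{48}. \tag{5}$$

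Suppose that, for random signs and all coefficients with $\|A\|\le b$ and $\||A|\|\le r$, inequality (4) holds with a number $\phi(r,b)$ in place of $\||A|\|$. We may even allow a factor $Cd^C$ in front. Taking $\varepsilon$ to be the right side of (5) and letting $d\to\infty$ gives $\phi\ge cL$. Thus $\||A|\|$ cannot be replaced by $\|A\|$, nor by $\||A|\|^{1-\delta}\|A\|^\delta$ for any fixed $0<\delta<1$.

For the matching upper bound we use one more parameter. Let $\beta^2$ be the norm of the Hermitian block matrix whose $(i,l)$ block is $\sum_ja_{lj}a_{ji}$. Lemma 1 below shows that $\beta\le\min\{\||A|\|,\sigma\}$. If the coefficients commute, the block matrix is $A^2$ and $\beta=\|A\|$.

**THEOREM 2.** *Let the $X_i$ be independent, centered, and satisfy (1). Suppose $\|A\|\le b\le r$ and $\beta\le r$; the last condition holds if $\||A|\|\le r$ or if $\sigma\le r$. Then for every even $p\ge2$ and every $\varepsilon>0$*

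$$\big(d^{-1}E\operatorname{tr}S^p\big)^{1/p}\le C\big(\sigma\sqrt p+L(r,b)\,p\big), \tag{6}$$

$$P\{\|S\|\ge\varepsilon\}\le2d\exp\big(-c\min\{\varepsilon/L(r,b),\ \varepsilon^2/\sigma^2\}\big). \tag{7}$$

Together with a concentration theorem from [1], these results determine the worst case for every dimension and every moment.

**COROLLARY.** *Fix $d\ge1$, $q\ge1$ and $0<b\le r\le s$. The supremum of $(E\|S\|^q)^{1/q}$, over all $n$, all independent centered variables satisfying (1), and all coefficients with $\|A\|\le b$, $\||A|\|\le r$ and $\sigma\le s$, is within absolute constant factors of*

$$s\sqrt{q+\log d}+L(r,b)\log d+bq. \tag{8}$$

The same mean gives the answer in a real-valued problem, where the product $X_iX_j$ is replaced by a bounded kernel. Let $Y_1,\dots,Y_n$ be independent with a common law $\mu$. Let $h$ be a symmetric measurable function with $|h|\le1$ and $\int h(x,y)\,\mu(dy)=0$ for all $x$. For real numbers $a_{ij}=a_{ji}$ with $a_{ii}=0$, put

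$$T=\sum_{i,j}a_{ij}h(Y_i,Y_j).$$

**THEOREM 3.** *Let $0<b\le r$. For every such $T$ with $\|A\|\le b$ and $\||A|\|\le r$, and every $\varepsilon>0$,*

$$P\{T\ge\varepsilon\}\le\exp\Big(-\min\Big\{\frac{\varepsilon}{160L(r,b)},\ \frac{\varepsilon^2}{16\Lambda^2}\Big\}\Big). \tag{9}$$

*Conversely, for every $\varepsilon\ge2r^3/b^2$ there is such a $T$, with $\|A\|\le b$ and $\||A|\|\le\Lambda\le r$, for which*

$$P\{T\ge\varepsilon\}\ge\exp\big(-24\varepsilon/L(r,b)\big). \tag{10}$$

The closest earlier estimate for (2) is the iterated noncommutative Khintchine inequality of Haagerup and Pisier [8]. In the form given for random signs by Minsker and Wei [11, Lemma 3.3], it bounds $E\|S\|$ by $C\max\{\sigma,\|A\|\}\log 2d$. This follows from (6) with $r=b=\max\{\sigma,\|A\|\}$. Taking $r=\sigma$ and $b=\|A\|$ improves it by an unbounded factor when $d$ and $\sigma/\|A\|$ both grow. Unlike that inequality, Theorem 2 also contains the scalar bound of [4], [12].

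Bandeira, Lucca, Nizić-Nikolac and van Handel [3] remove the logarithm from the Khintchine bound when a further parameter, coming from free probability, is small. We make no such assumption. The Banach space inequalities of [1] and [5] contain $E\|S\|$ as a term, and that term is where the logarithmic mean appears. For $T$, the inequality of Giné, Latała and Zinn [7] uses $\|A\|$, but has additional ranges in which the exponent grows only like $\varepsilon^{2/3}$ or $\varepsilon^{1/2}$.

The matrices in Theorem 1 are a two-level variant of the Kikuchi matrices of [14]. Estimating Gaussian pairings by operator norms goes back to Buchholz [6], and creation and annihilation operators with matrix coefficients are used for matrix concentration in [2]. Our logarithmic gain comes from grouping the pairings into classes and choosing, for each class, where to cut the trace open. The proof of (9) splits a relative entropy in the manner of Marton [10].

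Throughout, $\rho=r/b$. Since $L=\int_0^1r^{1-t}b^t\,dt$, the mean increases in both arguments and satisfies $\sqrt{rb}\le L\le r$. Also

$$\frac{r}{2\max\{1,\log\rho\}}\le L\le\frac{3r}{\log3\rho}. \tag{11}$$

The right inequality follows from $L\log3\le r\log 3$ and $L\log\rho\le r$. The left one follows from the definition if $\rho\ge e$, and from $L\ge L(r,r/e)$ otherwise.

**PROOF OF THEOREM 1.** Put

$$k=\Big\lfloor\frac{\log d}{2\log3\rho}\Big\rfloor\ge2,\qquad n=k\lceil2\rho^2\rceil,$$

so that $2\rho^2\le n/k\le3\rho^2$. Rows and columns will be indexed by the subsets of $\{1,\dots,n\}$ of size $k-2$ or $k$. There are at most $(en/k)^k\le(3\rho)^{2k}\le d$ of these, and we add zero rows and columns to reach dimension $d$.

Let $I$ range over sets of size $k-2$ and $J$ over sets of size $k$. Give $a_{ij}$ the entry $r/n$ in positions $(I,J)$ and $(J,I)$ whenever $J=I\cup\{i,j\}$, and zeros elsewhere. Then $a_{ii}=0$. Each row of $a_{ij}$ has at most one nonzero entry, so $\|a_{ij}\|\le r/n$ and $\Lambda\le r$.

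The matrix $A$ is $r/n$ times the adjacency matrix of the bipartite graph that joins $(i,I)$ to $(j,J)$ when $J=I\cup\{i,j\}$. A vertex $(i,I)$ has at most $n$ neighbors, and a vertex $(j,J)$ has at most $k$. By the Schur test,

$$\|A\|\le(r/n)\sqrt{nk}\le b.$$

Given signs $x_i$, let $D$ be the diagonal matrix whose entry at a set is the product of the $x_i$ over that set, with entry $1$ in the added rows. Then $x_ix_ja_{ij}=Da_{ij}D^{-1}$ for all $i,j$. Hence $\sum a_{ij}x_ix_j$ has the same spectrum as $\sum a_{ij}$.

The latter matrix is $2r/n$ times the adjacency matrix of the inclusion graph $I\subset J$. This bipartite graph has constant degrees $\binom{n-k+2}2$ and $\binom k2$ on its two sides. Therefore

$$\lambda_{\max}\Big(\sum_{i,j}a_{ij}\Big)=\frac{2r}n\sqrt{\binom k2\binom{n-k+2}2}\ge\frac rn(k-1)(n-k)\ge\frac{rk}4\ge\frac{r\log d}{16\log3\rho}.$$

Now (5) follows from (11). ∎

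**PROOF OF THEOREM 2.** We shall pass to normal variables, expand the trace as a sum over permutations, and estimate whole classes of permutations at once. Four lemmas are needed. In what follows, $Z_i$ and $Z_i'$ are independent standard normal variables, and $S(Z)$ is (2) with $Z$ in place of $X$.

LEMMA 1. *For $x_1,\dots,x_n\in\mathbb C^d$,*

$$\Big|\sum_{i,j,l}\langle a_{lj}x_i,a_{ij}x_l\rangle\Big|\le\beta^2\sum_i\|x_i\|^2. \tag{12}$$

*Moreover, $\beta\le\min\{\||A|\|,\sigma\}$.*

PROOF. The sum on the left is the quadratic form of the Hermitian matrix defining $\beta$, so $\beta^2$ is the best constant in (12). Termwise estimation bounds the left side by

$$\sum_j\Big(\sum_i\|a_{ij}\|\,\|x_i\|\Big)^2\le\||A|\|^2\sum_i\|x_i\|^2.$$

The Cauchy–Schwarz inequality bounds it by $\sum_{i,j,l}\|a_{lj}x_i\|^2\le\sigma^2\sum_i\|x_i\|^2$. ∎

The next lemma is the standard symmetrization and contraction argument.

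LEMMA 2. *For every norm $\mathcal N$ on the Hermitian matrices and every $q\ge1$,*

$$E\mathcal N(S)^q\le C^qE\mathcal N(S(Z))^q.$$

PROOF. Suppose $\xi$ is centered, $\eta$ is symmetric, and $P\{|\xi|>x\}\le\kappa P\{\kappa|\eta|>x\}$ for all $x>0$, where $\kappa\ge1$. Let $\varphi\ge0$ be convex, and put $\psi(t)=\frac12(\varphi(t)+\varphi(-t))-\varphi(0)$. On $[0,\infty)$ the function $\psi$ is convex and nondecreasing, and $\psi(0)=0$. If $\xi'$ is an independent copy of $\xi$, then

$$E\varphi(\xi)\le E\varphi(\xi-\xi')\le\varphi(0)+E\psi(2|\xi|)\le\varphi(0)+\kappa E\psi(2\kappa|\eta|)\le E\varphi(2\kappa^2\eta).$$

By (1), this applies with an absolute $\kappa$ to the pairs $(X_i,Z_i)$ and $(X_i^2-EX_i^2,\ Z_i^2-Z_i'^2)$.

Treat the off-diagonal and diagonal parts of $S$ separately. The first is affine in each $X_i$, and the second in each $X_i^2-EX_i^2$, so the variables can be replaced one at a time. Writing $Z_i^2-Z_i'^2=(Z_i^2-1)-(Z_i'^2-1)$, we see that the $L^q$ norm of each part is at most $C$ times that of the corresponding part of $S(Z)$.

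The diagonal part of $S(Z)$ is its conditional expectation given $|Z_1|,\dots,|Z_n|$. Thus each part of $S(Z)$ has $L^q$ norm at most twice that of $S(Z)$. ∎

Now fix a finite set of labels $\gamma$, called colors. Consider polynomials with coefficients in $\mathbb C^d$ in variables $z_{\gamma,i}$, $1\le i\le n$. Give them the inner product in which distinct monomials are orthogonal and $\|z^\alpha x\|^2=\alpha!\,\|x\|^2$, for multi-indices $\alpha$ and $x\in\mathbb C^d$. Multiplication by $z_{\gamma,i}$ is then adjoint to the partial derivative $\partial_{\gamma,i}$. For any two colors, possibly equal, define

$$U_{\gamma\gamma'}=\sum_{i,j}a_{ij}z_{\gamma,i}z_{\gamma',j},\qquad V_{\gamma\gamma'}=\sum_{i,j}a_{ij}z_{\gamma,i}\partial_{\gamma',j}.$$

LEMMA 3. *Suppose that, for each $\gamma$, the polynomials $f$ and $g$ have total degree at most $m_\gamma$ in the variables of color $\gamma$. Then*

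$$|\langle g,V_{\gamma\gamma'}f\rangle|\le\|A\|\sqrt{m_\gamma m_{\gamma'}}\,\|f\|\,\|g\|,$$

$$|\langle g,U_{\gamma\gamma'}f\rangle|\le\sqrt{(\sigma^2+\beta^2m_\gamma)m_{\gamma'}}\,\|f\|\,\|g\|.$$

*The second bound also holds for $U_{\gamma\gamma'}^*=\sum a_{ij}\partial_{\gamma,i}\partial_{\gamma',j}$.*

PROOF. Expansion in monomials gives $\sum_i\|\partial_{\gamma,i}f\|^2\le m_\gamma\|f\|^2$, and likewise for $g$. The first inner product equals $\sum_{i,j}\langle\partial_{\gamma,i}g,a_{ij}\partial_{\gamma',j}f\rangle$, which gives the first bound.

The second equals $\sum_j\langle\partial_{\gamma',j}g,f_j\rangle$, where $f_j=\sum_ia_{ij}z_{\gamma,i}f$. Since $\partial_{\gamma,l}z_{\gamma,i}=\delta_{il}+z_{\gamma,i}\partial_{\gamma,l}$,

$$\sum_j\|f_j\|^2=\sum_{i,j}\|a_{ij}f\|^2+\sum_{i,j,l}\langle a_{lj}\partial_{\gamma,i}f,\ a_{ij}\partial_{\gamma,l}f\rangle\le(\sigma^2+\beta^2m_\gamma)\|f\|^2.$$

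Here (12) was applied to the coefficients of each monomial. The Cauchy–Schwarz inequality gives the second bound. For the adjoint, exchange $f$ and $g$. ∎

Let $K$ be a positive integer with $K^2\le p$. Place $1,\dots,p$ in order around a circle, and divide them into $K$ nonempty intervals of consecutive integers, each of size at most $2p/K$. Write $[v]\in\mathbb Z/K\mathbb Z$ for the number of the interval containing $v$, and dist for circular distance in $\mathbb Z/K\mathbb Z$. For a permutation $\tau$ of $\{1,\dots,p\}$ put

$$\Delta(\tau)=\sum_{v=1}^p\operatorname{dist}\big([\tau^{-1}v],[\tau v]\big).$$

LEMMA 4. *Summing over all permutations, we have $\sum_\tau e^{-\Delta(\tau)}\le(10ep/K)^p$.*

PROOF. Put $M=5p/K$. For every $u$,

$$\sum_we^{-\operatorname{dist}([u],[w])}\le\frac{2p}K\Big(1+\frac2{e-1}\Big)\le M.$$

The weight $e^{-\Delta}$ factors over cycles. A cycle $(v_1,\dots,v_\ell)$ has weight at most $\prod_{t=3}^\ell e^{-\operatorname{dist}([v_{t-2}],[v_t])}$. Sum over $v_\ell,v_{\ell-1},\dots,v_1$ in that order. For $\ell\ge2$ the result is at most $p^2M^{\ell-2}\le K^2M^\ell$. For $\ell=1$ it is $p\le K^2M$.

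A permutation with $k$ cycles can be written as an ordered list of cycles in at least $k!$ ways, and there are at most $2^p$ possible lists of lengths. Hence

$$\sum_\tau e^{-\Delta(\tau)}\le(2M)^p\sum_k\frac{K^{2k}}{k!}\le(2M)^pe^{K^2}\le(2eM)^p.\qquad∎$$

We turn to the moments. Let $\zeta_i=(Z_i+\sqrt{-1}\,Z_i')/\sqrt2$. Because $a_{ij}=a_{ji}$,

$$W=\sum_{i,j}a_{ij}(\zeta_i\bar\zeta_j-\delta_{ij})=\tfrac12\big(S(Z)+S(Z')\big).$$

Lemma 2, for the Schatten $p$-norm, and Jensen's inequality give $E\operatorname{tr}S^p\le C^pE\operatorname{tr}W^p$. In the complex Wick formula, centering removes the permutations with a fixed point. Thus

$$E\operatorname{tr}W^p=\sum_{\tau\text{ without fixed points}}F(\tau),\qquad F(\tau)=\sum_{i_1,\dots,i_p}\operatorname{tr}\big(a_{i_1i_{\tau1}}\cdots a_{i_pi_{\tau p}}\big). \tag{13}$$

The main step is to prove

$$E\operatorname{tr}W^p\le d\,(Cpr/K)^p \tag{14}$$

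for every integer $K$ such that

$$1\le K\le\min\big\{\max\{1,\log\rho\},\ \sqrt p,\ r\sqrt p/\sigma\big\}. \tag{15}$$

Regard a permutation without fixed points as a set of arrows $v\to\tau v$. Give such an arrow the color

$$\big([v],\ [\tau v],\ \operatorname{sgn}(\tau v-v)\big).$$

There are at most $2K^2$ colors. Two permutations belong to the same *class* if, at every point $v$, their incoming arrows have the same color and their outgoing arrows have the same color. Fix a class $\mathcal T$, and let $n_\gamma$ be the number of arrows of color $\gamma$ in any of its members.

We express the sum of $F$ over $\mathcal T$ through a product of operators. At a point $v$, attach the index $i$ to the end of the incoming arrow and the index $j$ to the end of the outgoing arrow. To an end of color $\gamma$ and index $l$, assign $z_{\gamma,l}$ if the other end of its arrow comes before $v$, and $\partial_{\gamma,l}$ if it comes after $v$. This choice depends only on the class.

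Multiply the two assigned operators, writing any derivative on the right. Then multiply by $a_{ij}$ and sum over $i,j$. Call the result $O_v$. If $v$ lies between $\tau^{-1}v$ and $\tau v$, we call $v$ a *middle point*; in this case $O_v$ has the form $V_{\gamma\gamma'}$. Otherwise it has the form $U_{\gamma\gamma'}$ or $U_{\gamma\gamma'}^*$.

Let $u_1,\dots,u_d$ be the coordinate vectors of $\mathbb C^d$, viewed as constant polynomials. Then

$$\sum_{\tau\in\mathcal T}F(\tau)=\sum_{t=1}^d\langle u_t,O_1O_2\cdots O_pu_t\rangle. \tag{16}$$

To see this, expand by the product rule. The result is a sum over all matchings of the derivatives with variables of the same color and index in strictly later factors. For a given color, either all tails of arrows carry derivatives and all heads carry variables, or the reverse holds. Each matching therefore joins tails to heads, and defines a permutation without fixed points with the prescribed colors at every point. Conversely, each member of $\mathcal T$ gives exactly one matching. This proves (16).

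Put $m_\gamma=n_\gamma+p/K^2$. Only $n_\gamma$ multiplications by variables of color $\gamma$ occur in the product. So every polynomial $O_v\cdots O_pu_t$ has degree at most $m_\gamma$ in that color. By (15), $\sigma^2+\beta^2m_\gamma\le2r^2m_\gamma$.

Apply Lemma 3 at each step, with $f=O_{v+1}\cdots O_pu_t$ and $g=O_vf$. A middle point multiplies the norm by at most $b\sqrt{m_\gamma m_{\gamma'}}$, and any other point by at most $\sqrt2\,r\sqrt{m_\gamma m_{\gamma'}}$. Each arrow has two ends. If $\nu$ is the number of middle points, it follows that

$$\Big|\sum_{\tau\in\mathcal T}F(\tau)\Big|\le d(\sqrt2\,r)^p\rho^{-\nu}\prod_\gamma m_\gamma^{n_\gamma}\le d(\sqrt2\,e^3r)^p\rho^{-\nu}\prod_\gamma n_\gamma!. \tag{17}$$

The last step uses $m_\gamma^{n_\gamma}\le e^{m_\gamma}n_\gamma!$ and $\sum_\gamma m_\gamma\le3p$.

The trace in (13) is unchanged by cyclic rotation of its factors. We may therefore cut the circle at any of the $K$ boundaries between intervals and read the points from there. Such a cut preserves the order within each interval, and the order of two points in different intervals depends only on those intervals. Hence all arrows of one color still run in one direction. The proof of (17) applies to the same class $\mathcal T$ for every cut, with $\nu$ counted in the new order.

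When $\tau^{-1}v\ne\tau v$, the point $v$ is a middle point exactly when the cut lies on the arc from $\tau^{-1}v$ to $\tau v$ that avoids $v$. That arc contains at least $\operatorname{dist}([\tau^{-1}v],[\tau v])$ boundaries. Averaging over the $K$ cuts, we find one with $\nu\ge\Delta/K$, where $\Delta$ is the common value of $\Delta(\tau)$ on $\mathcal T$. If $K=1$ then $\Delta=0$, and otherwise $K\le\log\rho$. In both cases, for this cut,

$$\rho^{-\nu}\le e^{-\Delta}. \tag{18}$$

It remains to sum over classes. Call the list $([\tau^{-1}v],[\tau v])_{v\le p}$ the *pattern* of a permutation. The pattern determines $\Delta$, and at most $4^p$ classes share a pattern.

If a pattern has $n_{\alpha\alpha'}$ arrows from interval $\alpha$ to interval $\alpha'$, then exactly $\prod n_{\alpha\alpha'}!$ permutations have that pattern, fixed points now being allowed. Indeed, for each pair of intervals one chooses a bijection from the prescribed tails to the prescribed heads. Colors refine pairs of intervals, so this number is at least $\prod_\gamma n_\gamma!$. Thus (13), (17) and (18) give

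$$E\operatorname{tr}W^p\le d\,(4\sqrt2\,e^3r)^p\sum_{\text{all }\tau}e^{-\Delta(\tau)}.$$

Lemma 4 now proves (14).

Next we choose $K$. Replacing $r$ by $\min\{r,\max\{\sigma,b\}\}$ preserves the hypotheses, by Lemma 1, and does not increase $L$. So assume $r\le\max\{\sigma,b\}$.

If $r\sqrt p<\sigma$, apply (14) with $K=1$ and with $\sigma/\sqrt p$ in place of $r$. This gives (6). Otherwise take the largest $K$ allowed by (15). By (11),

$$\frac{pr}K\le2\max\Big\{\frac{pr}{\max\{1,\log\rho\}},\ r\sqrt p,\ \sigma\sqrt p\Big\}\le C(Lp+\sigma\sqrt p),$$

since $r\le\sigma+b$ and $b\le L$. Again (6) follows.

Finally, put $x=c\min\{\varepsilon/L,\varepsilon^2/\sigma^2\}$ with $c$ small. If $x\ge2$, use (6) and Markov's inequality with the largest even $p\le x$. This gives $P\{\|S\|\ge\varepsilon\}\le de^{2-x}$, a bound which is trivial for $x<2$. Since $\min\{1,e^{2-x}\}\le2e^{-x/3}$, we obtain (7). ∎

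**PROOF OF THE COROLLARY.** For the upper bound, Lemma 2 reduces us to $S(Z)$. Theorem 4 of Adamczak, Latała and Meller [1] states that, for a symmetric array in any normed space and $q\ge1$, the quantity $(E\|S(Z)\|^q)^{1/q}$ is at most $C$ times

$$\begin{aligned}E\|S(Z)\|&+E\Big\|\sum_{i\ne j}a_{ij}Z_{ij}\Big\|+\sqrt q\,\sup_xE\Big\|\sum_{i\ne j}a_{ij}x_iZ_j\Big\|\\&+\sqrt q\,\sup_w\Big\|\sum_{i,j}a_{ij}w_{ij}\Big\|+q\sup_{x,y}\Big\|\sum_{i,j}a_{ij}x_iy_j\Big\|.\end{aligned}$$

Here the $Z_{ij}$ are independent standard normal variables, and $x,y,w$ range over Euclidean unit balls. We also use the bound

$$E\Big\|\sum_kZ_kB_k\Big\|\le\sqrt{2\log2d}\,\Big\|\sum_kB_k^2\Big\|^{1/2} \tag{19}$$

for Hermitian $d\times d$ matrices $B_k$ [13, Theorem 4.1.1].

Put $\ell=1+\log d$. By (6) with $p=2\lceil\ell\rceil$, the first term is at most $C(s\sqrt\ell+L\ell)$. By (19), the second is at most $Cs\sqrt\ell$.

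The off-diagonal part of $A$ has norm at most $2b$. Hence the matrices $B_j=\sum_{i:\,i\ne j}a_{ij}x_i$ satisfy $\|\sum_jB_j^2\|\le4b^2$, and the third term is at most $Cb\sqrt{q\ell}\le C(bq+L\ell)$. The fourth is at most $s\sqrt q$ by the Cauchy–Schwarz inequality, and the fifth is at most $bq$. Since $L\le s$, the total is at most $C$ times (8).

For the lower bound it suffices to attain each term of (8) separately. One normal variable, with $a_{11}$ equal to $b$ times the identity, gives $cbq$.

Next take $n=Nd$ normal variables and $a_{ij}=0$ for $i\ne j$. Let each $a_{ii}$ be $sN^{-1/2}$ times a rank one coordinate projection, with each projection used $N$ times. These coefficients are admissible for large $N$. As $N\to\infty$, $\|S\|$ converges in law to $\sqrt2\,s\max_{t\le d}|Z_t|$. Fatou's lemma gives the lower bound $cs\sqrt{q+\log d}$.

If $d\ge(3\rho)^4$, Theorem 1 gives $cL\log d$. If $d<(3\rho)^4$, then $L\log d\le12s$ by (11), and the preceding example suffices. ∎

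**PROOF OF THEOREM 3.** We begin with the example. Choose a power of two $m$ with $\rho^2\le m<2\rho^2$, and let $((w_{\alpha\alpha'}))$ be the symmetric Sylvester–Hadamard matrix of order $m$. Its entries are $\pm1$ and its norm is $\sqrt m$. Let $\mu$ be uniform on $\{1,\dots,m\}\times\{-1,1\}$, and set

$$h\big((\alpha,x),(\alpha',x')\big)=xx'w_{\alpha\alpha'}.$$

Put $N=\lceil\varepsilon/(mr)\rceil$ and $n=2mN$. Since $\varepsilon\ge mr$, we have $n\le4\varepsilon/r$. Split the indices into two equal halves, and give them labels $\alpha(i)\in\{1,\dots,m\}$ so that each label occurs $N$ times in each half. Let $a_{ij}=(r/n)w_{\alpha(i)\alpha(j)}$ when $i$ and $j$ lie in different halves, and $a_{ij}=0$ otherwise. Then

$$\Lambda=r/\sqrt2,\qquad\|A\|=(r/n)N\sqrt m\le b.$$

If $Y_i=(\alpha(i),1)$ for every $i$, then $T=nr/2\ge\varepsilon$. By (11), this event has probability

$$(2m)^{-n}\ge\exp\big(-8\varepsilon r^{-1}\log2\rho\big)\ge\exp(-24\varepsilon/L).$$

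This proves (10).

For (9), fix $\theta>0$. Let $Q$ have density $e^{\theta T}/Ee^{\theta T}$ with respect to $\mu^n$, and let $H$ be its relative entropy. Then

$$\log Ee^{\theta T}=\theta E_QT-H. \tag{20}$$

Let $f_i$ be the conditional $\mu$-density of $Y_i$ given $Y_1,\dots,Y_{i-1}$ under $Q$. Put $\eta_i=\int f_i\log f_i\,d\mu$ and $H_i=E_Q\eta_i$. The chain rule gives $\sum_iH_i=H$.

Extend $h$ bilinearly to signed measures, and identify an integrable function with the measure having it as $\mu$-density. Write

$$\delta_{Y_i}=\mu+D_i+M_i,\qquad D_i=(f_i-1)\mu.$$

The $M_i$ are martingale differences under $Q$, so $E_Qh(M_i,M_j)=0$ for $i\ne j$. Also $h(\mu,\cdot)=0$. With $G_j(y)=\sum_ia_{ij}h(M_i,\delta_y)$, we obtain

$$E_QT=2\sum_jE_Q\int G_j(f_j-1)\,d\mu+E_Q\sum_{i,j}a_{ij}h(D_i,D_j). \tag{21}$$

Let $\Lambda_j^2=\sum_ia_{ij}^2$. For fixed $y$, the variable $G_j(y)$ is a sum of martingale differences, the $i$th of which lies conditionally in an interval of length $2|a_{ij}|$. Thus $E_QG_j(y)=0$ and, by Hoeffding's lemma, $E_Qe^{tG_j(y)}\le e^{t^2\Lambda_j^2/2}$.

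Now $f_j$ is a probability density with respect to $Q\otimes\mu$, and its entropy is $H_j$. The variational inequality for entropy gives

$$E_Q\int G_j(f_j-1)\,d\mu\le\inf_{t>0}\Big(\frac{H_j}t+\frac{t\Lambda_j^2}2\Big)=\Lambda_j\sqrt{2H_j}.$$

The first term on the right of (21) is therefore at most $2\Lambda\sqrt{2H}$.

For the second term, put $R=e^2\sqrt\rho$ and split $f_i-1=u_i+v_i$, where $u_i=(f_i-1)1_{\{f_i\le R\}}$. We have $\eta_i=\int\Psi(f_i)\,d\mu$ with $\Psi(x)=x\log x-x+1$. This function is at least $(x-1)^2/(2R)$ on $[0,R]$, and at least $\frac12x\log R$ for $x>R$. Since also $\|v_i\|_1\le1$,

$$\|u_i\|_2^2\le2R\eta_i,\qquad\|v_i\|_1^2\le\frac{2\eta_i}{\log R}\le\eta_i.$$

Next, $|h(g,g')|\le\|g\|_1\|g'\|_1$, and $\sum_i\|\sum_ja_{ij}u_j\|_2^2\le b^2\sum_j\|u_j\|_2^2$. It follows that

$$\begin{aligned}\sum_{i,j}a_{ij}h(D_i,D_j)&=\sum_ih\Big(u_i+2v_i,\ \sum_ja_{ij}u_j\Big)+\sum_{i,j}a_{ij}h(v_i,v_j)\\&\le b\Big(\sum_i\|u_i+2v_i\|_1^2\Big)^{1/2}\Big(\sum_j\|u_j\|_2^2\Big)^{1/2}+r\sum_i\|v_i\|_1^2\\&\le\Big(4bR+\frac{2r}{\log R}\Big)\sum_i\eta_i\ \le\ 40L\sum_i\eta_i.\end{aligned}$$

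The last step uses $bR=e^2\sqrt{rb}\le e^2L$ and, from (11), $r/\log R\le4L$.

Substituting in (21) and (20), we get, for $0<\theta\le1/(80L)$,

$$\log Ee^{\theta T}\le2\theta\Lambda\sqrt{2H}-H/2\le4\theta^2\Lambda^2.$$

Markov's inequality with $\theta=\min\{1/(80L),\ \varepsilon/(8\Lambda^2)\}$ gives (9). ∎
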